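# A Threshold for Swap Sampling of Fixed Margin Binary Matrices with Random Structural Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Null model analysis compares an observed binary matrix with random matrices having the same row and column sums, which are usually generated by checkerboard swaps. Structural zeros can trap a swapping algorithm, and existing guarantees require them to be few or highly ordered. Here we determine how many the algorithm tolerates when they are scattered at random.

Suppose that a fraction $p$ of the entries are allowed, and that the observed matrix is drawn from the null model and has about $N$ ones. If $Np^2\to0$, every reachable matrix retains almost all of the observed ones. If $Np^2$ is much larger than the cube of a logarithm, the weighted swap algorithm started at the observed matrix converges in polynomial time. For $n\times n$ matrices in which a constant fraction of the allowed entries are ones, we find the exact order of the threshold, $p\asymp n^{-2/3}(\log n)^{1/3}$. The convergence result permits arbitrary, even adversarial, weights on all the other entries. As an application, we locate a dynamical transition for powers of a random weight matrix.

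## 1 Introduction

In 1979, Connor & Simberloff [6] asked whether the distribution of bird species over an archipelago differed from a random one. They recorded the data as a binary matrix and compared it with random matrices subject to two kinds of constraint:

- The row and column sums equal those observed.
- Certain entries, the *structural zeros*, may never be 1.

One of their methods starts at the observed matrix and repeatedly exchanges the 1's and 0's of a $2\times2$ checkerboard. This swap algorithm is now a standard tool. Its behavior under the first constraint is well understood, but its behavior under the second is not.

Fout, Fosdick & Hitt [11] extended the algorithm to the weighted model of Harrison & Miller [13], in which a structural zero is an entry of weight 0. They proved that it remains valid when the zeros form a staircase, and showed that other patterns can lengthen or break the paths between matrices. In simulations they also made up to half of the entries structural zeros at random, and suggested that the chain was probably still irreducible at these rates.

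This raises the question of whether failure is typical or exceptional. How many random structural zeros can the algorithm tolerate, and does it converge in reasonable time up to that point? We answer both questions for the chain started at a matrix drawn from the null model.

### 1.1 Review of Convergence Results

#### 1.1.1 Without Structural Zeros

Kannan, Tetali & Vempala [18] proved that the uniform swap chain mixes in polynomial time for regular margins, and conjectured the same for all margins. Much later work combined canonical paths with the stability condition of Jerrum & Sinclair [15]; see for example [2, 7]. The conjecture was recently proved by Fu, Qin & Wang [12], for equal weights and no structural zeros.

#### 1.1.2 With Structural Zeros

Rao et al. [20] observed that structural zeros on the diagonal can already disconnect the state space. For general patterns, deciding whether two matrices are connected by swaps is PSPACE-complete [4].

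Most convergence results concern permutation matrices. Dyer, Jerrum & Müller [10] proved polynomial mixing when the allowed entries form a monotone band, as conjectured by Diaconis, Graham & Holmes [8]. Kang & Legrand-Duchesne [17] proved it when more than two thirds of every row and column is allowed, and showed that this fraction cannot be lowered for worst-case patterns. Kortchemski, Bušić & Massoulié [19] treat patterns made of a fixed number of blocks. Arbitrary patterns can be sampled in polynomial time by the annealing method of Jerrum, Sinclair & Vigoda [16], but that is a different algorithm.

For sparse random patterns, the closest result we know is algebraic. Dubroff & Kahn [9] showed that the four-cycles of a random graph span the largest possible space modulo 2 once every edge lies in one, which happens at density of order $n^{-2/3}(\log n)^{1/3}$. This does not say whether the four-cycles can be applied in an order that keeps a matrix binary, or how long a random walk needs.

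### 1.2 Random Structural Zeros

Two ones can be swapped only if the other two corners of their rectangle are allowed. If each entry is allowed with probability $p$, a given one therefore has about $Np^2$ partners. We show that this local count decides the global behavior. With far fewer than one partner the matrix is frozen, and with polylogarithmically many the algorithm converges in polynomial time.

Section 2 describes the model, states the results and outlines the argument. Section 3 applies them to random positive weights, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Sampling with Random Structural Zeros

### 2.1 Probability Model

Consider $m\times n$ matrices with $m,n\ge2$, and write $M=mn$ and $L=\log M$. Asymptotic statements refer to $M\to\infty$. We call a position $e=(i,j)$ a *cell*. Given finite non-negative weights $W=(w_e)$, set

$$q_e=\frac{w_e}{1+w_e},\qquad \mu(x)=\prod_e q_e^{x_e}(1-q_e)^{1-x_e}.$$

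The observed matrix $A$ is drawn from $\mu$. Conditioning $\mu$ on the margins of $A$ gives

$$\pi_A(x)\propto\prod_e w_e^{x_e},$$

which is the fixed margin model of [11, 13]. A cell is *allowed* if $w_e>0$.

### 2.2 Weighted Checkerboard Swap Algorithm

From a matrix $x$, the algorithm of [11] chooses two ones uniformly at random. If they are the diagonal of a checkerboard, let $y$ be the result of swapping it. The algorithm then moves to $y$ with probability $\mu(y)/(\mu(x)+\mu(y))$, and in all other cases stays at $x$.

Its transition matrix $P$ is reversible for $\mu$ and for $\pi_A$. With $\|\cdot\|$ denoting total variation distance, we measure its error by

$$\delta(t)=\mathbb E\,\|P^t(A,\cdot)-\pi_A\|,$$

where the expectation is over $W$ and $A$. Thus $\delta(t)$ bounds the expected difference between an exact conditional p-value and the one obtained from many runs of length $t$ started at the data.

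### 2.3 The Threshold

**Theorem 1.** Fix $R\ge1$. Let $0<p\le1$, $0<\rho\le\frac12$ and $N=Mp\rho$, and assume $\min(m,n,N)\,p\ge L^3$. Suppose that each cell is independently a structural zero with probability $1-p$, and otherwise has a prescribed weight with $\rho/R\le q_e\le\rho$.

- (a) If $Np^2\to0$, then $\inf_t\delta(t)\to1$. With probability tending to one, every matrix reachable from $A$ differs from it in only $o(N)$ cells.
- (b) If $Np^2/L^3\to\infty$, then for large $M$ we have $\delta(t)\le1/M$ for all $t\ge M^{C}$, where $C$ is an absolute constant.

The side condition holds automatically near the threshold when $m=n$ and $N\ge n$. For a square matrix with average row sum $d$, the critical density is therefore $(nd)^{-1/2}$ up to logarithms. It falls from $n^{-1/2}$ for bounded row sums to $n^{-2/3}$ when a constant fraction of the allowed cells are ones.

In the latter case, which includes the equal-weight simulation design of [11], we obtain the exact order.

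**Theorem 2.** Fix $R\ge1$ and let $m=n$. Suppose that each cell is independently a structural zero with probability $1-p$, and otherwise has a prescribed weight in $[1/R,R]$. There is a constant $C=C(R)$ such that:

- (a) If $p\ge n^{-3/4}$ and $n^2p^3\le\frac1{10}\log n$, then $\inf_t\delta(t)\to1$.
- (b) If $n^2p^3\ge C\log n$, then for large $n$ we have $\delta(t)\le1/M$ for all $t\ge M^C$.

Every curveball trade [21] is a sequence of swaps among allowed cells. Both parts (a) are proved by bounding the set of reachable matrices, so they apply to the weighted curveball algorithm of [11] as well.

### 2.4 General Weight Matrices

The positive statements follow from a more general one. It asks only that a sparse random set of cells have moderate weights.

**Theorem 3.** For each $0<\eta\le\frac12$ there is a constant $C_0$ with the following property. Let $0<p\le1$, $0<\rho\le\frac12$, $N=Mp\rho$ and $h=1+\log(1/\rho)$. Let $S$ contain each cell independently with probability $p$. Let $W$ be a random weight matrix, depending on $S$ in any way, such that

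$$\rho\le q_e\le1-\eta\qquad\text{for all }e\in S.$$

Suppose that either

- (i) $Np^2\ge C_0L^2h$ and $\min(m,n)\,p\ge C_0Lh$, or
- (ii) $Np^2\ge C_0Lh$, $\;np\rho\ge C_0Lh$ and $np^2\le1$.

Then $\delta(t)\le1/M$ for all $t\ge M^{C_0}$.

Outside $S$ the weights may be zero, tiny or huge, and may be chosen by an adversary who has seen $S$. The negative statement also extends, to weights that are small but not zero.

**Theorem 4.** Fix $R\ge1$. Let $0<p,\rho\le1$, $\tau\ge0$, $N=Mp\rho$ and $b=\min(m,n,N)\,p$. Suppose that the weights are independent and that every cell satisfies

$$\mathbb P(w_e>\tau)\le p,\qquad p\rho/R\le\mathbb E q_e\le p\rho,\qquad q_e\le\min\{\tfrac12,\rho\sqrt b\}.$$

If $Np^2\to0$ and $b/L\to\infty$, then $\delta(t)\to1$ whenever $(t+1)M\tau\to0$. If $\tau=0$, then with probability tending to one every matrix reachable from $A$ differs from it in $o(N)$ cells.

Theorem 3 is proved in Appendices A–C and Theorem 4 in Appendix D. Theorems 1 and 2 are deduced in Appendix E.

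### 2.5 Alternating Cycles

View the cells as edges of the complete bipartite graph on the rows and columns.

**Definition.** A *cycle* $\Gamma$ is a simple cycle of this graph. A *chord* is a cell outside $\Gamma$ whose row and column both lie on $\Gamma$. The cycle *alternates* in $x$ if its entries are $0,1,0,1,\dots$ in order. In that case $x^\Gamma$ denotes the matrix with those entries reversed.

A swap reverses an alternating cycle of length four. The basic obstruction [20] is a hexagon whose chords, starred below, are all structural zeros:

$$\begin{pmatrix}*&1&0\\0&*&1\\1&0&*\end{pmatrix}\longleftrightarrow\begin{pmatrix}*&0&1\\1&*&0\\0&1&*\end{pmatrix}.$$

If one chord is allowed, two swaps reverse the hexagon. When $p$ is small, however, almost no hexagon has an allowed chord.

We do not construct a route around this obstruction. Instead we run an auxiliary chain that reverses hexagons which do have a chord, and choose its running time to meet two requirements:

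- The run is long compared with the entropy of the state. Two starting states that differ by one typical move then lead to nearly the same distribution.
- The run is short compared with the number of available chords. It is then unlikely to use any particular one.

By the second requirement, we can delete the chord of a given hexagon with little effect on either distribution. The two distributions still overlap, and this overlap supplies routes between the two states that do not use the chord. Independent repetitions make the failure probability small, and canonical paths finish the proof.

The entropy inequality is a variant of one used by Benjamini et al. [3]. Gaining a constant fraction of cycles from a bounded potential, and then amplifying, is related to the argument of Hoffman, Kahle & Paquette [14] for random complexes. The canonical paths follow [2, 7, 15, 18], and the freezing proof uses a size-doubling argument of Aizenman & Lebowitz [1].

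## 3 Example: Powers of a Random Weight Matrix

Fout, Fosdick & Hitt experiment with independent Uniform(0,1) weights, and separately with raising a weight matrix to a power. We combine the two by taking $m=n$ and $w_e=U_e^\gamma$, with the $U_e$ independent and uniform. All weights are positive, so the chain is irreducible for every $\gamma$. Nevertheless its behavior changes abruptly near $\gamma=n^{2/3}$.

**Corollary 5.** There are constants $c,C>0$ such that the following hold.

- If $1\le\gamma\le c\,n^{2/3}L^{-1/3}$ and $n$ is large, then $\delta(t)\le1/M$ for all $t\ge M^C$.
- If $n^{2/3}L^2\le\gamma\le n/L^2$, then $\delta(t)\to1$ for all $t\le\exp(L^2/2)$.

*Proof.* The cells with $w_e\ge\frac12$ form a random set of density $1-2^{-1/\gamma}\ge1/(2\gamma)$, on which $\frac13\le q_e\le\frac12$. Thin this set to density a large constant times $(L/n^2)^{1/3}$ and apply Theorem 3(ii).

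For the second claim, apply Theorem 4 with $\tau=\exp(-L^2)$, $p=L^2/\gamma$, $\rho=L^{-2}$ and $R=4$. Here $b\ge L^4$ and $Np^2=n^2L^4/\gamma^3\to0$. ∎

## 4 Discussion

Random structural zeros are far less harmful than the worst-case examples suggest. The swap algorithm converges even when all but a polynomially small fraction of the cells are forbidden, and up to logarithms it fails only when a typical one has no partner.

The results have three limitations. First, they concern a starting matrix drawn from the null model, with the margins that this draw produces. We do not prove that the whole state space is connected, or that the chain converges from every start. Second, the exponent in the running time is large, and we have not tried to reduce it. Third, for general $\rho$ a gap of at most $L^3$ remains in the value of $Np^2$.

In Theorem 2 we expect a sharp threshold at $n^2p^3=\frac43\log n$, where the last allowed cell lying in no allowed rectangle should disappear. We have not proved this.

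## Appendix A: Proof of the Entropy Bound

Throughout the appendices, $c$ denotes an absolute positive constant that may change from line to line. The inequalities of Pinsker, Chernoff, Harris and Efron–Stein are used in their standard forms [5].

**Lemma 1.** Let $\nu$ be a positive probability distribution on a finite set, with entropy $H$. Let $Q$ be the chain that, from $x$, proposes $y\ne x$ with probability $g(x,y)=g(y,x)$, accepts with probability $\nu(y)/(\nu(x)+\nu(y))$, and otherwise stays. Then for $t\ge1$,

$$\sum_{x\ne y}g(x,y)\min\{\nu(x),\nu(y)\}\,\|Q^t(x,\cdot)-Q^t(y,\cdot)\|^2\le\frac{2H}{t}.$$

*Proof.* Let $(X_u)$ be the stationary chain, and let $I_u$ be the mutual information $I(X_0;X_u)$. Let $Z$ be the unordered set consisting of $X_0$ and the first proposal, if there is one. Given $Z$, the state $X_1$ has law $\nu(\cdot\mid Z)$, independently of $X_0$. Hence $X_0,Z,X_1,X_{u+1}$ form a Markov chain, and

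$$I(X_1;X_{u+1}\mid Z)=I_u-I(Z;X_{u+1})\le I_u-I_{u+1}.$$

The event $Z=\{x,y\}$ has probability $g(x,y)(\nu(x)+\nu(y))$. By Pinsker's inequality, the information conditional on this event is at least

$$\frac{2\nu(x)\nu(y)}{(\nu(x)+\nu(y))^2}\,\|Q^u(x,\cdot)-Q^u(y,\cdot)\|^2.$$

So the sum in the lemma at time $u$, taken over unordered pairs, is at most $I_u-I_{u+1}$. Now sum over $0\le u<t$, using $I_0=H$ and the fact that the distances are non-increasing in $u$. ∎

## Appendix B: Reversing a Cycle Without Its Chord

This appendix concerns an auxiliary model on an $m'\times n'$ array. Independently, each cell is marked *live* with probability $\kappa p$, marked *spare* with probability $p_1=(1-\kappa)p$, and otherwise left unmarked. The live cells carry independent Bernoulli($\rho$) entries. We write $Y$ for these entries and $\nu$ for their law given the marks.

Fix $\ell\in\{3,4\}$. A *frame* $(\Gamma,f)$ is a cycle of length $2\ell$ together with one of its chords. It is *active* in a state $y$ if all cells of $\Gamma$ are live, $\Gamma$ alternates in $y$, and $f$ is spare.

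Given the marks, let $Q$ be the chain that picks one of the $\Phi$ frames uniformly and, if it is active, reverses $\Gamma$ with probability $\frac12$. This chain has the form in Lemma 1.

**Lemma 2.** There are absolute constants $\kappa\in(0,\frac12)$ and $C_1$ such that the following holds. Suppose that $m'n'\le M$, $p\le\frac1{100}$, $\rho\le\frac12$, and

$$m'n'p^3\rho\ge C_1h,\qquad\min(m',n')\,p\ge C_1h.$$

Then there is an integer $T\le M^c$ with this property. Let $\Gamma$ be any cycle of length $2\ell$. Conditional on $\Gamma$ being live, carrying a given alternating pattern, and having no marked chord,

$$\mathbb P\Big(\|Q^T(Y,\cdot)-Q^T(Y^\Gamma,\cdot)\|>\tfrac12\Big)\le\tfrac18.$$

*Proof.* Let $\alpha=\kappa p(1-\rho)$ and $\beta=\kappa p\rho$ be the probabilities of a live zero and a live one. We choose $\kappa$ small and then $C_1$ large, and the constants $c$ depend on neither. In particular, we may assume that

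$$m'\alpha,\quad n'\alpha,\quad m'n'\beta,\quad \zeta:=m'n'\alpha\beta,\quad\alpha\zeta$$

are all at least 1, and that $m',n'\ge8$.

A frame is active with probability $\lambda=2p_1(\alpha\beta)^\ell$. Every chord splits its cycle into paths of lengths $3$ and $2\ell-3$, so row and column permutations act transitively on frames. Fix a frame $(\Gamma,f)$, and write $\mathbb E_*$ for expectation conditional on its being active. By symmetry, the expected sum of each quantity below over all active frames is $\Phi\lambda$ times its $\mathbb E_*$-expectation.

**Smoothing.** The expected entropy of $\nu$ is at most $\bar H=m'n'\beta h$. Averaging Lemma 1 over the marks gives

$$\lambda\,\mathbb E_*\|Q^T(Y,\cdot)-Q^T(Y^\Gamma,\cdot)\|^2\le2\bar H/T.$$

Take $T=\lceil2\cdot10^4\bar H/\lambda\rceil$. Then $T\le M^c$, $\lambda T\le c\bar H$, and

$$\mathbb E_*\|Q^T(Y,\cdot)-Q^T(Y^\Gamma,\cdot)\|\le\tfrac1{100}.\tag{1}$$

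**Removing the Chord.** Let $Q_{-f}$ be the chain obtained by unmarking $f$. Let $r_f(y)$ be the number of frames with chord $f$ that are active in $y$. The two chains can be coupled to agree until $Q$ picks such a frame, so

$$\|Q^T(y,\cdot)-Q_{-f}^T(y,\cdot)\|\le\frac1\Phi\sum_{u<T}(Q^ur_f)(y).$$

Multiply by $r_f(y)$ and average over $\nu$. By stationarity and the Cauchy–Schwarz inequality, $\nu(r_f\,Q^ur_f)\le\nu(r_f^2)$. Summing over $f$ and averaging over the marks gives

$$\mathbb E_*\|Q^T(Y,\cdot)-Q^T_{-f}(Y,\cdot)\|\le\frac T\Phi\,\mathbb E_*\,r_f(Y).\tag{2}$$

**Counting Frames.** We claim that

$$\mathbb E_*\,r_f(Y)\le\frac{c\,(m'n')^{\ell-1}(\alpha\beta)^\ell}{\omega},\qquad\omega=\min\{1,\,m'\beta,\,n'\beta,\,\beta\zeta\}.\tag{3}$$

Write $f=(i,j)$. An active frame with chord $f$ consists of two alternating live paths from row $i$ to column $j$. One begins and ends with a 0, and the other with a 1.

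Assign the factor $m'$ to each interior row, $n'$ to each interior column, and $\alpha$ or $\beta$ to each cell according to its entry. The product of all these factors is $(m'n')^{\ell-1}(\alpha\beta)^\ell$.

Classify such frames by the set $U$ of interior positions that are occupied by vertices of $\Gamma$. Let $w(U)$ be the product of the factors of the positions in $U$ and of the path cells with both ends in $U\cup\{i,j\}$. There are boundedly many ways to fill the positions in $U$, and all the other path cells are independent of the conditioning. The class therefore contributes at most $c(m'n')^{\ell-1}(\alpha\beta)^\ell/w(U)$.

It remains to check that $w(U)\ge\omega$, which we do one path at a time. If $U$ contains the whole interior of a path, that path contributes at least $\alpha\zeta\ge1$ or $\beta\zeta$, according to its first entry. Otherwise $U$ breaks into runs of consecutive positions. Extending a run by two positions multiplies its contribution by $\zeta\ge1$. Hence:

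- A run attached to neither $i$ nor $j$ contributes at least $\min\{m',n',m'n'\beta\}\ge1$.
- On the path beginning with 0, a run attached to $i$ or $j$ contributes at least $\min\{1,m'\alpha,n'\alpha\}=1$.
- On the path beginning with 1, the runs attached to $i$ and $j$ together contribute at least $\min\{1,n'\beta\}\min\{1,m'\beta\}\ge\omega$.

This proves (3).

**Conclusion.** Since $\Phi\ge(m'n')^\ell/c$ and $\lambda T\le c\bar H$, the right side of (2) is at most

$$\frac{c\bar H}{m'n'p_1\omega}=c\max\Big\{\frac{\beta h}{p_1},\ \frac h{m'p_1},\ \frac h{n'p_1},\ \frac h{p_1\zeta}\Big\}.$$

The first term in the maximum is at most $2\kappa$, because $\rho h\le1$. The others are at most $4/(\kappa^2C_1)$. We can therefore make (2) at most $\frac1{100}$.

The same bound holds with $Y^\Gamma$ in place of $Y$, since the two have the same conditional law. Together with (1),

$$\mathbb E_*\|Q_{-f}^T(Y,\cdot)-Q_{-f}^T(Y^\Gamma,\cdot)\|\le\tfrac3{100}.$$

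The left side is exactly the expected distance for $Q$, conditional on $\Gamma$ being live and alternating and on $f$ being unmarked. By symmetry, it does not change if we fix the alternating pattern. The remaining chords, at most seven, are all unmarked with probability at least $0.9$. Conditioning on this leaves the expectation below $\frac1{16}$, and Markov's inequality finishes the proof. ∎

## Appendix C: Proof of Theorem 3

We call $(W,S)$ the *environment*. Taking $C_0$ large forces $M$ to be large, and gives $\rho,\eta\ge1/M$. Under either hypothesis, $Np^2$ and $\min(m,n)p$ are both at least $C_0Lh$. In case (ii) this follows from $mp\rho=Np^2/(np^2)$.

**Removing the Weights.** Put $\theta=\eta/100$, and *select* each cell of $S$ independently with probability $\theta$. Generate the entries of $A$ independently, as follows:

- A selected cell is Bernoulli($\rho$).
- An unselected cell of $S$ is Bernoulli with parameter $(q_e-\theta\rho)/(1-\theta)\in[0,1]$.
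- A cell outside $S$ is Bernoulli($q_e$).

Given the environment, $A$ still has law $\mu$. Unconditionally, the cells are selected independently with probability $\theta p$, and the selected entries are independent Bernoulli($\rho$) variables.

From now on we write $p$ for $\theta p$ and adjust $N$ accordingly. This affects only $C_0$, and gives $p\le\frac1{100}$. Mark each selected cell live with probability $\kappa$, and spare otherwise.

**A Distance Between States.** Fix $t$, and for $x,y$ in the support of $\mu$ let

$$D(x,y)=\|P^t(x,\cdot)-P^t(y,\cdot)\|.$$

This is a pseudometric, bounded by 1 and determined by the environment. Define

$$\varepsilon_\ell=\max_{|\Gamma|\le2\ell}\ \mathbb E\sum_{x:\ \Gamma\text{ alternates in }x}\min\{\mu(x),\mu(x^\Gamma)\}\,D(x,x^\Gamma),$$

where the maximum is over cycles, and terms of zero mass are omitted. Each possible swap is proposed with probability at least $2/M^2$, and the entropy of $\mu$ is at most $M$. Lemma 1 and the Cauchy–Schwarz inequality give

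$$\varepsilon_2\le\sqrt{M^3/t}.\tag{4}$$

### C.1 Hexagons and Octagons

**Lemma 3.** Let $a\ge1$, and let $C_0$ be large enough in terms of $a$ and $\eta$. Then for $\ell\in\{3,4\}$ and $0<\tau<1$,

$$\varepsilon_\ell\le2\tau+M^{-a}+M^c\,\tau^{-2\ell}\,\varepsilon_{\ell-1}.$$

*Proof.* Fix a cycle $\Gamma$ of length $2\ell$. Let $\mathcal G$ be the event that $\tau\le q_e\le1-\tau$ for every $e\in\Gamma$. Let $X$ equal $A$ off $\Gamma$ and a fixed alternating pattern on $\Gamma$. Outside $\mathcal G$, one of the two alternating patterns has probability at most $\tau$. So the expectation in the definition of $\varepsilon_\ell$ is at most

$$2\tau+2\,\mathbb E\big[\mathbf 1_{\mathcal G}\,D(X,X^\Gamma)\big].\tag{5}$$

Given the environment and the marks, let $\nu^*$ be the law of $A$ with its entries on $\Gamma$ replaced by independent Bernoulli($\rho$) variables. Then the conditional laws of $X$ and $X^\Gamma$ are at most $M^c\nu^*$. Also, on $\mathcal G$,

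$$\mathbb E[\nu^*(x)\mid W,S]\le\tau^{-2\ell}\mu(x).\tag{6}$$

Now treat the cells of $\Gamma$ as live and its chords as unmarked. Put $K=\lceil3aL\rceil$. We construct $K$ subarrays containing $\Gamma$, called *blocks*, each of which satisfies the hypotheses of Lemma 2.

In each block we run the chain $Q$ for $T$ steps, once from $X$ and once from $X^\Gamma$, leaving all other entries fixed. A block *succeeds* if the two final distributions are within distance $\frac12$. The construction will have two properties:

- (P1) Some block succeeds, except with probability $2M^{-2a}$.
- (P2) Given the environment and the marks, the state of each run at each time has law at most $M^c\nu^*$.

**Blocks in Case (i).** Split the rows not on $\Gamma$ into $K$ groups of equal size, discarding any remainder, and do the same for the columns. Block $k$ consists of the rows and columns of $\Gamma$ together with the $k$th groups. Its dimensions are at least $m/K$ and $n/K$, so Lemma 2 applies.

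The blocks share only $\Gamma$ and its chords. They therefore succeed independently, each with probability at least $\frac78$, which gives (P1). Each chain preserves $\nu^*$, which gives (P2).

**Blocks in Case (ii).** We split the rows as before. All blocks now use the columns of $\Gamma$ together with one common set $J$ of $n_1=\lfloor n/10^4\rfloor$ further columns. Lemma 2 applies to arrays of this size.

The *profile* of a column not on $\Gamma$ lists its marks and live entries in the $\ell$ rows of $\Gamma$. A profile is *plain* if it has at most one mark. The *census* of a set of columns counts how many have each profile.

In the model of Lemma 2, the conditional probability of success given the profiles depends only on the census. We consider three bad events for the census:

- This conditional probability is below $\frac12$. This has probability at most $\frac14$.
- Some profile is not plain. This has probability at most $6n_1p^2\le10^{-3}$.
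- One of the $3\ell$ profiles with exactly one mark occurs more than 100 times as often as expected. This has probability at most $0.12$.

So we can fix a census $\mathbf t$, of positive probability, for which none of these events occurs.

In the whole matrix, every plain profile has expected count at least a constant times $np\rho$. By the Chernoff bound, except with probability $M^{-2a}$, each occurs at least half as often as expected. Sets of columns with census $\mathbf t$ then exist. Let $\mathcal J(X)$ be the collection of these sets, and choose $J$ uniformly from it. If the collection is empty, no runs are made.

Given $J$ and the marks and live entries in the rows of $\Gamma$, the blocks succeed independently, each with probability at least $\frac12$. This gives (P1).

For (P2), let $Q_J$ denote the chain in a given block. The probability that a run is at $y$ after $u$ steps is at most

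$$M^c\sum_J\sum_x\nu^*(x)\,\frac{\mathbf 1\{J\in\mathcal J(x)\}}{|\mathcal J(x)|}\,Q_J^u(x,y),\tag{7}$$

where $x$ ranges over states in which $\Gamma$ alternates.

The chain preserves row sums. Suppose that $y$ has $1-\sigma_i$ ones in the two cells of $\Gamma$ in row $i$, so that $|\sigma_i|\le1$. Compared with $x$, it then has $\sigma_i$ more live ones and $\sigma_i$ fewer live zeros in row $i$ of $J$. Thus, for the nonzero terms in (7), $y$ determines the census of the whole of $x$. It therefore determines

$$|\mathcal J(x)|=\prod_\pi\binom{n_\pi}{\mathbf t_\pi},$$

where $n_\pi$ is the number of columns of $x$ with profile $\pi$.

The state $y$ also determines its own census on $J$. The number of sets $J$ with that census is the same product, with both arguments shifted by $\sigma_i$ or $-\sigma_i$ in the relevant factors. A shift by $+1$ multiplies a factor by at most $n$, and a shift by $-1$ does not increase it. So there are at most $n^\ell|\mathcal J(x)|$ such sets. Since each $Q_J$ preserves $\nu^*$, expression (7) is at most $M^c\nu^*(y)$. This gives (P2).

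**From Blocks to Swaps.** If a block succeeds, the endpoints $Y_T$ and $Y'_T$ of its two runs can be coupled to coincide with probability at least $\frac12$. By the triangle inequality, $D(X,X^\Gamma)$ is then at most twice the conditional expectation of

$$D(X,Y_T)+D(X^\Gamma,Y'_T).$$

This in turn is at most the sum of $D$ over the $2T$ steps of the two runs.

A step that moves from $y$ reverses the cycle $\Gamma'$ of an active frame $(\Gamma',f)$. The chord $f$ splits $\Gamma'$ into two shorter cycles. Whatever the entry at $f$, one of these alternates in $y$. Reversing it makes the other alternate, and reversing that one gives $y^{\Gamma'}$.

All the cells involved are Bernoulli($\rho$) under $\nu^*$, so the three states have equal $\nu^*$-mass. There are at most $M^c$ frames. By (P2), the conditional expectation of $D$ over one step is therefore at most

$$M^c\sum_{|\Gamma''|\le2\ell-2}\ \sum_{z:\ \Gamma''\text{ alternates in }z}\min\{\nu^*(z),\nu^*(z^{\Gamma''})\}\,D(z,z^{\Gamma''}).$$

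Average over the marks using (6), and then over environments in $\mathcal G$. The result is at most $M^c\tau^{-2\ell}\varepsilon_{\ell-1}$. Summing over the $2KT\le M^c$ steps, and using (P1) and (5), proves the lemma. ∎

### C.2 Canonical Paths

**Lemma 4.** If $C_0$ is large enough, then $\delta(t)\le\frac1{2M}+M^c\varepsilon_4$.

*Proof.* Given the environment and $A$, draw $B$ from $\pi_A$. Since $\pi_AP^t=\pi_A$, we have $\delta(t)\le\mathbb E\,D(A,B)$.

**Stable Margins.** Let $\phi(\sigma)$ be the $\mu$-probability that the vector of margins is $\sigma$. Let $d_e$ be the margins of the matrix with a single one at $e$. Call $\sigma$ *stable* if

$$\phi(\sigma+d_e)\le4M^2\phi(\sigma)\quad\text{for every cell }e.$$

For each $e$, the vectors violating this have total probability at most $1/(4M^2)$. So the margins $\sigma$ of $A$ are unstable with probability at most $1/(4M)$. In the counts below we include only pairs $(A,B)$ with stable margins.

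**A Path from $A$ to $B$.** Consider the cells where $A$ and $B$ differ. Each row or column $v$ contains some number $k_v$ of these that are ones of $A$, and equally many that are ones of $B$. Pair the two kinds uniformly at random, independently at each $v$. The pairing $\psi$ decomposes the cells into closed alternating trails.

Fix an ordering of all cells, and process the trails in the order of their first cells. Traverse each trail from its first one of $A$, leaving along that cell's row, and reverse the entries in turn. Record $A$, the matrix after each odd number of reversals within a trail, and the matrix after each completed trail.

Consecutive records differ in at most two cells. Each record has margins $\sigma$ or $\sigma-d_e$ for some cell $e$.

We claim that, given the environment,

$$\text{a matrix }z\text{ is recorded at most }5M^6\mu(z)\text{ times in expectation.}\tag{8}$$

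Put $z'=A+B-z$, so that $\mu(A)\mu(B)=\mu(z)\mu(z')$. The pair $(A,B)$ is determined by $z$, $z'$, $\psi$, the starting cell of the current trail, and the number of its cells reversed. The last two items take at most $M^2$ values. The probability of $(A,B,\psi)$ is

$$\frac{\mu(z)\mu(z')}{\phi(\sigma)}\prod_v\frac1{k_v!}.$$

Suppose that $z$ has margins $\sigma-d_e$. Then $\psi$ pairs ones of $z$ with ones of $z'$, except for one pair in the row of $e$ and one pair in its column. At each of these two lines there are $\binom{k_v+1}2(k_v-1)!\le k_v\cdot k_v!$ possible pairings, and at every other line there are $k_v!$. Summing the product over $\psi$ therefore gives at most $M$.

Summing $\mu(z')/\phi(\sigma)$ over $z'$ gives $\phi(\sigma+d_e)/\phi(\sigma)\le4M^2$, and there are $M$ choices of $e$. These records contribute at most $4M^6\mu(z)$. In the same way, the records with margins $\sigma$ contribute at most $(1+M^2)\mu(z)$. This proves (8).

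**Restoring the Margins.** Call $z$ *closable* if for every $(i,j)$ there are $i'\ne i$ and $j'\ne j$ such that the cells $(i,j')$, $(i',j')$ and $(i',j)$ lie in $S$ and carry the entries $0,1,0$.

Fix $(i,j)$. Except with probability $2\exp(-c\min(m,n)p)$, the matrix $A$ has at least $np/8$ other selected zeros in row $i$, and at least $mp/8$ in column $j$. Given these, the chance that no corresponding cell $(i',j')$ is a selected one is at most $\exp(-Np^2/64)$. For large $C_0$, it follows that $A$ is closable except with probability $M^{-8}$. By (8), all records are closable except with probability $5M^{-2}\le1/(4M)$.

In that case, replace each record $z$ with margins $\sigma-d_{(i,j)}$ by the matrix $\hat z$ obtained by reversing three such cells. Leave the other records unchanged. All the resulting matrices have margins $\sigma$, and consecutive ones differ in at most eight cells.

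We have $\mu(\hat z)\ge M^{-3}\mu(z)$, and each $\hat z$ arises from at most $2M^3$ matrices $z$. By (8), the new path visits any $x$ at most $10M^{12}\mu(x)$ times in expectation. A step from $x$ to $y$ visits both, so

$$\mathbb E\,D(A,B)\le\frac1{2M}+10M^{12}\,\mathbb E\sum_{x,y}\min\{\mu(x),\mu(y)\}\,D(x,y),$$

where the sum is over pairs with equal margins that differ in at most eight cells.

Such a pair differs either by one alternating cycle of length at most eight, or by two disjoint alternating four-cycles $\Gamma_1,\Gamma_2$. In the second case $\mu(x^{\Gamma_1})\mu(x^{\Gamma_2})=\mu(x)\mu(y)$. One of the two intermediate matrices therefore has mass at least $\min\{\mu(x),\mu(y)\}$, and we apply the triangle inequality through it. The expected sum is thus at most $M^c\varepsilon_4$. ∎

**Conclusion.** By Lemma 4, it suffices to make $\varepsilon_4$ smaller than a fixed negative power of $M$. Apply Lemma 3 with $\ell=4$, with $a$ large and $\tau$ a large negative power of $M$. This reduces the task to the same one for $\varepsilon_3$, with a larger fixed power. A second application reduces it to $\varepsilon_2$. By (4), that bound holds for all $t\ge M^{C_0}$ once $C_0$ is large enough. This proves Theorem 3. ∎

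## Appendix D: Proof of Theorem 4

Call a cell *usable* if $w_e>\tau$. Let $F$ initially be the set $F_0$ of usable ones of $A$. A *step* takes a rectangle of four usable cells, not all in $F$, with two opposite cells in $F$, and adds the missing cells to $F$. The two opposite cells are its *inputs*. Perform steps in any fixed order until none is possible, and call the result $\bar F$.

The chain started at $A$ is stationary for $\mu$. So the probability that an unusable cell is occupied at any of the times $0,\dots,t$ is at most $(t+1)M\tau$. Outside this event, induction shows that all ones stay in $\bar F$. We prove that $|\bar F\setminus F_0|=o(N)$ with probability tending to one.

**Ancestries.** The *ancestry* of a step consists of that step and, recursively, the steps that added its inputs. Consider an ancestry of $s$ steps. Suppose that its inputs include $k$ distinct cells of $F_0$, and that these form a bipartite graph with $v$ components.

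Replay the ancestry, starting from these $k$ cells and adding whole rectangles. Every step adds at least one new cell. The final graph is connected, so at least $v-1$ steps join two components, and each of these adds two new cells. The ancestry therefore involves at least $s+v-1$ usable cells besides the $k$ ones.

**Counting Ancestries.** For each non-final step, choose one input slot of a later step that uses a cell it added. This gives a plane binary tree with $s$ nodes and $s+1$ remaining slots, so $k\le s+1$. We record:

- the tree, in at most $4^s$ ways;
- which of the two non-input cells is passed along each tree edge, in $2^{s-1}$ ways;
- which remaining slots hold the first occurrences of the $k$ initial cells, in at most $2^{s+1}$ ways;
- for each of the other $s+1-k$ slots, the initial cell or non-input cell that it refers to, in at most $k+2s\le4s$ ways.

These data and the ordered list of initial cells determine all the rectangles. To count the lists, choose a spanning forest for the relation of sharing a row or column. This gives at most $2^kM^v(k(m+n))^{k-v}$ lists.

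The required cells are ones or usable with probability at most $(p\rho)^kp^{s+v-1}$. So the expected number of such ancestries is at most

$$16^s\,2^k\,N\,(Np^2)^{v-1}\big(k(m+n)p^2\rho\big)^{k-v}(4sp)^{s+1-k}.$$

For $s\le b/4$, each of the three bracketed bases is at most $Np^2$, and their exponents sum to $s$. Summing over $k$ and $v$, the expected number of steps whose ancestry has size $s$ is at most

$$4N\,(64Np^2)^s.\tag{9}$$

Let $s_0=\lfloor b/12\rfloor$. If some ancestry has more than $s_0$ steps, the first such has at most $2s_0+1\le b/4$. By (9) and $b/L\to\infty$, this has probability tending to zero. Again by (9), the expected number of steps with ancestry of size at most $s_0$ is $O(N\cdot Np^2)=o(N)$. Hence $|\bar F\setminus F_0|=o(N)$ with probability tending to one. This proves the last claim of the theorem.

**The Reachable Set Is Negligible.** Now let $k$ be the number of ones of $A$. With probability tending to one, $N/(2R)\le k\le2N$, and all these ones are usable. The set $\mathcal B$ of matrices with the margins of $A$ and support in $\bar F$ then has $\exp(o(N))$ members. Each has $\mu$-mass at most $\bar q^{\,k}$, where $\bar q=\min\{\frac12,\rho\sqrt b\}$.

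The number of margin vectors with total $k$ is at most

$$V_k=\binom{k+m}k\binom{k+n}k\le\big(G(m/k)\,G(n/k)\big)^k,\qquad G(y)=(1+y)(1+1/y)^y.$$

With probability at least $1-(M+1)/M^2$, the margins of $A$ have $\mu$-probability at least $1/(M^2V_k)$. Since $L=o(N)$,

$$\pi_A(\mathcal B)\le\exp(o(N))\,\big(\bar q\,G(m/k)\,G(n/k)\big)^k.$$

Each of $m/k$, $n/k$ and $mn/k^2$ is $O(1/(\rho b))$. If $\rho\ge b^{-3/4}$, they all tend to zero, and the base is at most $\frac12+o(1)$. Otherwise $G(y)\le3(1+y)$ shows that the base is $O(b^{-1/4})$.

In both cases $\pi_A(\mathcal B)\to0$, while the chain lies in $\mathcal B$ at time $t$ with probability tending to one. Hence $\delta(t)\to1$. ∎

## Appendix E: Proofs of Theorems 1 and 2

**Theorem 1.** Part (a) is Theorem 4 with $\tau=0$. For part (b), apply Theorem 3(i) with $S$ the set of allowed cells, with $\eta=\frac12$, and with $\rho/R$ in place of $\rho$. Here $h=O(L)$, because $\rho\ge1/M$.

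**Theorem 2(b).** Apply Theorem 3(ii) with $\rho=\eta=1/(R+1)$. Take $S$ to be the allowed cells, thinned to density $(C\log n/n^2)^{1/3}$.

**Theorem 2(a).** Let $Z$ count the allowed cells that lie in no rectangle of allowed cells. By Harris's inequality,

$$\mathbb EZ\ge n^2p\,(1-p^3)^{n^2}\ge n^2p\cdot n^{-1/5}\ge n^{21/20}.$$

Changing the status of one cell changes $Z$ by at most $1+3Y$, where $Y$ counts the allowed paths of length three between its row and its column. We have

$$\mathbb EY^2\le n^2p^3+2n^3p^5+n^4p^6=O(L^2).$$

The Efron–Stein inequality gives $\operatorname{Var}Z=O(n^2pL^2)=o((\mathbb EZ)^2)$. Hence $Z\ge\frac12n^{21/20}$ with probability tending to one.

The entries in these $Z$ cells never change, so the reachable set has $\mu$-mass at most $(R/(R+1))^Z$. There are at most $(n+1)^{2n}$ margin vectors. With probability tending to one, the margins of $A$ therefore have $\mu$-probability at least $(n+1)^{-2n-1}$. It follows that the $\pi_A$-mass of the reachable set tends to zero. ∎
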